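# The Nonconvexity of the Multiobjective Dual for Convex-Linear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Wanka and Boţ attached to a problem with $m$ convex objective functions and linear cone constraints a multiobjective dual whose admissible set is not convex. We ask how far from convex this set is. We use the Euclidean norm and assume that $m\ge2$ and that the two constraint cones are not both $\{0\}$.

Any two admissible points are joined by an admissible path at most $\sqrt2$ times as long as their distance. The factor becomes $\sqrt m$ if lower bounds on the dual objective values have to be kept. Both factors are best possible. We also find the sharp threshold for the cost of continuously moving a $k$-parameter family of points into the closure of the admissible set. The least Lipschitz constant of a retraction onto this closure lies between $\sqrt m$ and $\min\{\sqrt{4m-2},\ \sqrt m+41m^{3/8}\}$, whatever the data.

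For two objectives this constant equals $\sqrt2$, and the closure and its nonempty upper level sets are Hadamard spaces in their inner metrics. For three or more objectives the closure is never a Hadamard space.

**Key words** multiobjective duality – conjugate duality – inner metric – Lipschitz retraction – Hadamard space

## 1 Introduction

Dual problems in which every objective has its own multipliers go back to Gale, Kuhn and Tucker [6] and Isermann [9] in the linear case. Wanka and Boţ [16] constructed such a dual for convex objectives and linear cone constraints. They proved strong duality under a Slater condition when the constant vector in the constraints is nonzero. Later work has mainly compared the image sets of various duals and weakened the hypotheses of strong duality (cf. Boţ, Grad and Wanka [3]).

In the dual of [16] the scalarizing weights are not variables. A point is admissible if suitable weights exist, and this quantifier destroys convexity. The loss of convexity is a known drawback of vector-valued duals (cf. Hamel et al. [7, Remark 7.3]). Geometric duality avoids it by changing the ordering cone (cf. Heyde and Löhne [8]). To our knowledge, it has not been asked how much convexity is lost.

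A closed convex set offers two basic operations. One can move between two of its points without a detour, and one can make an inadmissible point admissible by a projection, which does not amplify errors. We determine what these operations cost for the dual of [16]. The dimensions, the constraint matrix and the shape of the cones do not enter the bounds. Paths are treated in section 3 and continuous corrections in section 4. The main result, in section 5, is that the best retraction onto the closed admissible set has Lipschitz constant $\sqrt m+O(m^{3/8})$, uniformly over all problems whose constraint cones are not both $\{0\}$. Section 6 gives the exact constant for two objectives, where the objective values can be controlled as well. The exact constant for a fixed $m\ge3$ remains open.

The closest results known to us concern matrices of bounded rank. Kerner, Pedersen and Ruas [10] compared the inner and the Euclidean distance on these sets. The path in our Theorem 1 is adapted from their Remark 4.2, and our addition is that it respects positive weights and cone constraints, for which it is optimal. Continuous near-best approximation by nonconvex sets is surveyed by Alimov and Tsar'kov [2]. The gluing of chains of convex sets used in section 6 is a standard technique (cf. Alexander, Kapovitch and Petrunin [1]).

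## 2 Problem formulation

Let $f_1,\dots,f_m$, $m\ge2$, be proper convex functions on $\mathbb R^n$, let $A$ be an $l\times n$ matrix and $b\in\mathbb R^l$. Let $K_0\subseteq\mathbb R^n$ and $K_1\subseteq\mathbb R^l$ be closed convex cones with dual cones $K_0^*$ and $K_1^*$. The primal problem is

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ F(x)=(f_1(x),\dots,f_m(x))^T,\qquad \mathcal A=\{x\in K_0: Ax+b\in-K_1\}.$$

We collect the dual variables $z_i=(p_i^*,\delta_i^*)\in\mathbb R^{n+l}$ as the columns of a matrix $Z\in\mathcal M=\mathbb R^{(n+l)\times m}$. With the closed convex cone

$$C=\{(p,\gamma):\ \gamma\in-K_1^*,\ -p+A^T\gamma\in-K_0^*\}$$

the dual problem of [16] reads

$$(P^*)\qquad \operatorname*{v-max}_{Z\in\mathcal B}\ G(Z)=(g_1(z_1),\dots,g_m(z_m))^T,\qquad g_i(z_i)=-f_i^*(p_i^*)-\delta_i^{*T}b,$$

$$\mathcal B=\{Z\in\mathcal M:\ Z\lambda\in C\ \text{ for some }\lambda\in\operatorname{int}\mathbb R^m_+\}.$$

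The functions $g_i$ are concave and upper semicontinuous and do not take the value $+\infty$. Any $\lambda\in\mathbb R^m_+\setminus\{0\}$ with $Z\lambda\in C$ is called a *weight* of $Z$.

All norms are Euclidean, so $\|Z\|^2=\sum_i\|z_i\|^2$. We write $e=(1,\dots,1)^T$, $\Delta_m=\{\lambda\in\mathbb R^m_+:e^T\lambda=1\}$ and $d(Z)=\operatorname{dist}(Z,\mathcal B)$. The projection onto $C$ is denoted by $\pi$.

If $W$ has the weight $\lambda$, then $\operatorname{dist}(Z\lambda,C)\le\|Z-W\|\,\|\lambda\|$. Equality holds for

$$W=Z-\frac{(Z\lambda-\pi(Z\lambda))\lambda^T}{\|\lambda\|^2},\tag{1}$$

which has the weight $\lambda$. Hence

$$d(Z)=\inf_{\lambda\in\operatorname{int}\mathbb R^m_+}\frac{\operatorname{dist}(Z\lambda,C)}{\|\lambda\|}=\min_{\lambda\in\Delta_m}\frac{\operatorname{dist}(Z\lambda,C)}{\|\lambda\|}.\tag{2}$$

In particular, the closure $\bar{\mathcal B}$ consists of all matrices having a weight. Its points still give bounds for $(P)$. Indeed, if $Z\lambda=(p,\gamma)\in C$ and $x\in\mathcal A$, the Young inequality yields

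$$\sum_{\lambda_i>0}\lambda_i\,(f_i(x)-g_i(z_i))\ \ge\ (p-A^T\gamma)^Tx+\gamma^T(Ax+b)\ \ge\ 0 .$$

For $y\in\mathbb R^m$ we introduce the upper level sets

$$\mathcal B(y)=\{Z\in\mathcal B:G(Z)\geqq y\},\qquad \bar{\mathcal B}(y)=\{Z\in\bar{\mathcal B}:G(Z)\geqq y\}.$$

If $y=F(\bar x)$ with $\bar x\in\mathcal A$, then $\mathcal B(y)$ is the set of all dual solutions realizing strong duality with $\bar x$.

**Throughout we assume that $K_0$ and $K_1$ are not both $\{0\}$.** This follows from the Slater condition of [16], and otherwise $\mathcal B=\mathcal M$. Under this assumption $C\ne\mathbb R^{n+l}$, so we can fix a unit vector $\xi$ with $\xi^Tc\le0$ for all $c\in C$. All lower bounds for $\mathcal B$ and $\bar{\mathcal B}$ rest on the following two facts:

$$Z\in\bar{\mathcal B}\ \Rightarrow\ \min_i\,(Z^T\xi)_i\le0,\qquad\qquad a\in\mathbb R^m,\ a_i=0\text{ for some }i\ \Rightarrow\ \xi a^T\in\bar{\mathcal B}.\tag{3}$$

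**Definition 1** *For $X\subseteq\mathcal M$, the inner distance $\rho_X(Z,W)$ is the infimum of the lengths of the paths in $X$ from $Z$ to $W$.*

**Definition 2** *A retraction onto a nonempty closed set $X\subseteq\mathcal M$ is a continuous map $\mathcal M\to X$ fixing every point of $X$. The infimum of the Lipschitz constants of these maps is denoted by $L(X)$.*

## 3 Paths of admissible points

We begin with the length of the detour inside $\mathcal B$.

**Theorem 1** *Let $X=\mathcal B$ or $X=\bar{\mathcal B}$. Then $\rho_X(Z,W)\le\sqrt2\,\|Z-W\|$ for all $Z,W\in X$. For every choice of the data, $\sqrt2$ is the smallest factor with this property.*

*Proof* Let $\lambda$ and $\mu$ be weights of $Z$ and $W$, positive if $X=\mathcal B$, with $\|\lambda\|=1$. Put $V=W+(Z-W)\lambda\lambda^T$. Since $V\lambda=Z\lambda$, every point of the segment $[Z,V]$ has the weight $\lambda$. For $0\le s<1$ put $\nu=(1-s)\mu+s(\lambda^T\mu)\lambda$. Then $\lambda^T\nu=\lambda^T\mu\ge0$ and

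$$\big(W+s(V-W)\big)\nu=(1-s)W\mu+s(\lambda^T\mu)Z\lambda\in C .$$

Thus $[W,V]\subseteq X$ as well. The two segments are perpendicular, so their total length is at most $\sqrt2\,\|Z-W\|$.

Now let $a=(1,0,2,\dots,2)^T$ and $a'=(0,1,2,\dots,2)^T$. The points $\xi a^T$ and $\xi a'^T$ lie in $\bar{\mathcal B}$ and have distance $\sqrt2$. Suppose that a path $Z(t)$ in $\bar{\mathcal B}$ of length less than $2$ joins them. Then $a(t)=Z(t)^T\xi$ also has length less than $2$, so $a_i(t)>0$ for $i\ge3$. At some time $a_1(t)=a_2(t)$, and this common value is nonpositive by (3). The parts of the path before and after this time each have length at least $1$, a contradiction.

So the factor is optimal for $\bar{\mathcal B}$. A smaller factor for $\mathcal B$ would pass to $\bar{\mathcal B}$, by approximating the end points and using the first part for the two short connecting pieces. □

These paths may pass through points with poor objective values. Avoiding such points costs more.

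**Theorem 2**

*(a) For $X=\mathcal B(y)$ or $X=\bar{\mathcal B}(y)$ we have $\rho_X(Z,W)\le\sqrt m\,\|Z-W\|$ for all $Z,W\in X$.*

*(b) Every locally efficient point of $(P^*)$ with finite objective values is efficient.*

*(c) No smaller factor in (a) is valid for all problems. This remains so if the Slater condition holds, $b\ne0$ and $X=\mathcal B(F(\bar x))$ for a properly efficient $\bar x$.*

**Remark 1** Parts (a) and (b) use the convexity of the constraints in the variables $(\lambda_i,\lambda_iz_i)$. This is the substitution of Charnes and Cooper [5] from fractional programming.

*Proof* (a) Let $\lambda$ and $\mu$ be weights of $Z$ and $W$, positive if $X=\mathcal B(y)$. First move the columns of $Z$ with $\lambda_i=0$ straight to $w_i$, and the columns of $W$ with $\mu_i=0<\lambda_i$ straight to $z_i$. This preserves the weights, and afterwards $z_i=w_i$ whenever $\lambda_i\mu_i=0$. Keep these columns fixed. For the others put

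$$z_i(t)=(1-s_i(t))z_i+s_i(t)w_i,\qquad s_i(t)=\frac{t\mu_i}{(1-t)\lambda_i+t\mu_i},\qquad 0\le t\le1.\tag{4}$$

Then $Z(t)((1-t)\lambda+t\mu)=(1-t)Z\lambda+tW\mu\in C$. Along the whole path, each column runs monotonically through the segment between its original end points. By the concavity of the $g_i$ the path stays in $X$. Its length is at most $\sum_i\|z_i-w_i\|\le\sqrt m\,\|Z-W\|$.

(b) Suppose that $W\in\mathcal B$ dominates $Z$. For $0<t<1$ all $s_i(t)$ in (4) lie in $(0,1)$, so $Z(t)$ dominates $Z$ by concavity. Since $Z(t)\to Z$ as $t\to0$, the point $Z$ is not locally efficient.

(c) Let $a_1,\dots,a_m\in\mathbb R^{m-1}$ be unit vectors forming a regular simplex centred at $0$. For $\theta>1$ choose $\varphi_i\in(0,\pi/2)$ with $\cot\varphi_i=\theta^i$. In $\mathbb R^n=\mathbb R^{2m-2}$ put

$$u_i=(\cos\varphi_i\,a_i,\,0),\qquad u_i'=(0,\,\sin\varphi_i\,a_i),\qquad f_i(x)=\max\{u_i^Tx,\ u_i'^Tx\}.$$

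Let $K_0=\mathbb R^n$, $K_1=\mathbb R_+$, $A=0$ and $b=-1$. The Slater condition holds. The point $\bar x=0$ is properly efficient because $\sum_if_i/\cos\varphi_i\ge0$, and $F(\bar x)=0$.

The function $f_i^*$ is the indicator function of the segment $[u_i,u_i']$, which has length $1$. A point of $\mathcal B(0)$ therefore has $\delta_i^*=0$ and $p_i^*=(1-s_i)u_i+s_iu_i'$ with $0\le s_i\le1$. The remaining constraint $\sum_i\lambda_ip_i^*=0$ says that $\lambda_i(1-s_i)\cos\varphi_i$ and $\lambda_is_i\sin\varphi_i$ do not depend on $i$. Hence $\mathcal B(0)$ is isometric to the arc

$$s_i=\frac{\tau\theta^i}{1+\tau\theta^i},\quad i=1,\dots,m,\qquad 0\le\tau\le\infty,$$

which joins $0$ to $e$ in $\mathbb R^m$. Its end points have distance $\sqrt m$. For $j=0,\dots,m$, the point with $\tau=\theta^{-j-1/2}$ tends, as $\theta\to\infty$, to the vector with $j$ zeros followed by $m-j$ ones. So the length of the arc tends to $m$. □

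## 4 Continuous correction of inadmissible points

A single point can be moved into $\bar{\mathcal B}$ at the cost $d(Z)$. For a family of points, continuity of the correction raises the cost.

**Theorem 3** *Let $k\ge1$ and $q=\min\{k+1,m\}$.*

*(a) Let $T\subseteq\mathbb R^k$, let $\Phi:T\to\mathcal M$ be continuous and let $\kappa>\sqrt q$. Then there is a continuous map $\Psi:T\to\bar{\mathcal B}$ with*

$$\|\Psi(t)-\Phi(t)\|\le\kappa\,d(\Phi(t)),\qquad t\in T.\tag{5}$$

*It can be chosen so that $\Psi(t)\in\mathcal B$ whenever $\Phi(t)\notin\bar{\mathcal B}$.*

*(b) For every choice of the data there is an affine map $\Phi$ on a simplex $T$ of dimension $q-1\le k$ for which no continuous $\Psi:T\to\bar{\mathcal B}$ satisfies (5) with $\kappa<\sqrt q$.*

We need a well-known variant of the lemma of Knaster, Kuratowski and Mazurkiewicz [12].

**Lemma 1** *Let closed sets $T_1,\dots,T_q\subseteq\Delta_q$, $q\ge2$, cover $\Delta_q$, and let $T_i$ contain the facet $\{a\in\Delta_q:a_i=0\}$. Then these sets have a common point.*

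*Proof* For $\varepsilon>0$ put $\chi_i(a)=\max\{0,\varepsilon-\operatorname{dist}(a,T_i)\}$. By Brouwer's theorem the map $\chi/\sum_i\chi_i$ has a fixed point $a$. If $a_i=0$, then $a\in T_i$ and $\chi_i(a)>0$, which is impossible. So all $\chi_i(a)$ are positive. Let $\varepsilon\to0$ and use compactness. □

*Proof of Theorem 3* (a) Let $U=\{t\in T:d(\Phi(t))>0\}$. By (2), $U$ is covered by the relatively open sets

$$U_\lambda=\Big\{t\in U:\ \operatorname{dist}(\Phi(t)\lambda,C)<\tfrac{\kappa}{\sqrt q}\,d(\Phi(t))\Big\},$$

where $\lambda$ runs through the positive unit vectors. Write $U_\lambda=U\cap O_\lambda$ with $O_\lambda$ open in $\mathbb R^k$. Take a locally finite triangulation of $\bigcup O_\lambda$ so fine that the open star of each vertex $j$ lies in some $O_{\lambda^j}$. Its barycentric coordinates $\chi_j$ form a partition of unity, with at most $k+1$ nonzero terms at each point.

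For $t\in U$ put $\lambda(t)=\sum_j\chi_j(t)\lambda^j$. The $\lambda^j$ have nonnegative inner products and satisfy $e^T\lambda^j\ge1$. Therefore

$$\|\lambda(t)\|^2\ge\sum_j\chi_j(t)^2\ge\frac1{k+1},\qquad \|\lambda(t)\|^2\ge\frac{(e^T\lambda(t))^2}{m}\ge\frac1m .$$

The convexity of $\operatorname{dist}(\cdot,C)$ now gives $\operatorname{dist}(\Phi(t)\lambda(t),C)/\|\lambda(t)\|\le\kappa\,d(\Phi(t))$. Define $\Psi(t)\in\mathcal B$ by (1) with $Z=\Phi(t)$ and $\lambda=\lambda(t)$, and put $\Psi=\Phi$ on $T\setminus U$. Then (5) holds. The map $\Psi$ is continuous on $U$, and (5) gives continuity at the other points.

(b) For $a\in\Delta_q$ let $\Phi(a)=\xi\,(a_1,\dots,a_q,1,\dots,1)$. By (3), $d(\Phi(a))\le\min_ia_i\le1/q$. Suppose that $\Psi$ satisfies (5) with $\kappa<\sqrt q$. Then

$$\|\Psi(a)-\Phi(a)\|<1/\sqrt q\qquad\text{for all }a,\tag{6}$$

and $\Psi=\Phi$ on the boundary of $\Delta_q$. Put $\psi(a)=\Psi(a)^T\xi$. By (6), $\psi_i>0$ for $i>q$. So (3) shows that the sets $T_i=\{a:\psi_i(a)\le0\}$, $i\le q$, satisfy the hypotheses of Lemma 1. At a common point $a$ we obtain $\|\Psi(a)-\Phi(a)\|\ge\|a\|\ge1/\sqrt q$, contrary to (6). □

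## 5 Lipschitz retractions

We now look for one correction rule on the whole space which amplifies errors as little as possible.

**Theorem 4** *For every choice of the data,*

$$\sqrt m\ \le\ L(\bar{\mathcal B})\ \le\ \min\big\{\sqrt{4m-2},\ \ \sqrt m+41\,m^{3/8}\big\}.$$

Both upper bounds come from the following construction. For each $Z\in\mathcal M$ choose a solution $\lambda=\lambda(Z)$ of the scalar problem

$$\min_{\lambda\in\Delta_m}\ \frac{\operatorname{dist}(Z\lambda,C)^2}{4-\|\lambda\|^2}\tag{7}$$

and put

$$v(Z)=\frac{Z\lambda-\pi(Z\lambda)}{4-\|\lambda\|^2},\qquad R(Z)=Z-v(Z)\,(4e-\lambda)^T .$$

Then $R(Z)\lambda=\pi(Z\lambda)$, so $R(Z)\in\bar{\mathcal B}$. Moreover, $v(Z)=0$ if and only if $Z\in\bar{\mathcal B}$.

**Remark 2**

(a) The denominator in (7) is essential. Without it, and with $C=\{0\}$, one obtains the subproblem defining the multiobjective steepest descent direction. Svaiter [15] showed that this direction is in general not Lipschitz continuous.

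(b) We use the theorem of Kirszbraun [11]: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

(c) Theorems 3 and 4 concern the constraints only. They make no assertion about the objective values of the corrected points.

**Lemma 2** *Let $\lambda,v,R$ belong to $Z$, let $\lambda',v',R'$ belong to $Z'$, and put $D=Z-Z'$. Then*

*(i) $v^TR\mu\ge0\ge v^Tc$ for all $\mu\in\Delta_m$ and $c\in C$,*

*(ii) $\|R-R'\|\le\sqrt{4m-2}\,\|D\|$,*

*(iii) $\|v-v'\|\le\|D\|/(4-\|\lambda+\lambda'\|)\le\|D\|/2$,*

*(iv) $\|v\|\,\|\lambda-\lambda'\|\le2\|D\|$.*

*Proof* Since $C$ is a closed convex cone, $v^Tc\le0$ on $C$ and $v^TR\lambda=v^T\pi(Z\lambda)=0$. The gradient of the function in (7) at $\lambda$ is

$$2(Z^Tv+\|v\|^2\lambda)=2(R^Tv+4\|v\|^2e).$$

Its inner product with $\mu-\lambda$ is nonnegative for $\mu\in\Delta_m$. This gives (i).

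By (i), $v^T(R-R')\lambda'\ge0$ and $v'^T(R-R')\lambda\le0$. Hence $\langle R-R',Y\rangle\ge0$ for $Y=v\lambda'^T-v'\lambda^T$. Write

$$w=v-v',\quad \eta=\lambda-\lambda',\quad \bar v=\tfrac12(v+v'),\quad \bar\lambda=\tfrac12(\lambda+\lambda'),\quad s=\|\bar\lambda\|\le1,\quad \sigma=\|\bar v\|\,\|\eta\| .$$

Then

$$Y=w\bar\lambda^T-\bar v\eta^T,\qquad D=(R-R')+4we^T-w\bar\lambda^T-\bar v\eta^T.\tag{8}$$

Using $e^T\bar\lambda=1$ and $e^T\eta=0$ we obtain

$$\langle D,Y\rangle\ge(4-s^2)\|w\|^2+\sigma^2,\qquad \|Y\|\le s\|w\|+\sigma.\tag{9}$$

It follows that

$$\|D-Y\|^2\le\|D\|^2-2(3\|w\|^2+\sigma^2)+2(\|w\|^2+\sigma^2)=\|D\|^2-4\|w\|^2 .$$

By (8), $R-R'=(D-Y)-2w(2e-\bar\lambda)^T$, and $\|2e-\bar\lambda\|^2\le4m-3$. The Cauchy–Schwarz inequality yields

$$\|R-R'\|\le\|D-Y\|+\sqrt{4m-3}\cdot2\|w\|\le\sqrt{4m-2}\,\|D\|,$$

which is (ii).

Next, (9) and $\sigma\|D\|-\sigma^2\le\|D\|^2/4$ give $4\|w\|^2\le(s\|w\|+\|D\|/2)^2$. This is (iii).

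Finally, (9) and (iii) give $\sigma^2\le\sigma\|D\|+\|D\|^2/2$, so $\sigma\le\frac32\|D\|$. Since $\|v\|\le\|\bar v\|+\|w\|/2$ and $\|\eta\|\le2$, we get $\|v\|\,\|\eta\|\le\sigma+\|w\|\le2\|D\|$. □

*Proof of Theorem 4* We start with the lower bound. Let $r$ be a retraction onto $\bar{\mathcal B}$ with Lipschitz constant $L$, and put $\psi(a)=r(\xi a^T)^T\xi$ for $a\in\mathbb R^m$. By (3) and Lemma 1 there is $a\in\Delta_m$ with $\psi_i(a)\le0$ for all $i$.

Let $a_j$ be a smallest component of $a$. Let $a^\circ\ne0$ arise from $a$ by setting this component to zero, and put $a'=(\|a\|^2/\|a^\circ\|^2)\,a^\circ$. Then

$$\|a'-a\|=\frac{a_j}{\|a\|}\,\|a'\|\le\frac{\|a'\|}{\sqrt m}.$$

By (3), $\psi(a')=a'\geqq0$. Hence $\|a'\|\le\|\psi(a')-\psi(a)\|\le L\|a'\|/\sqrt m$, that is, $L\ge\sqrt m$.

By Lemma 2 (ii), $R$ is a retraction with constant $\sqrt{4m-2}$.

It remains to prove the second upper bound. The expensive part of $R$ is the translation of all columns by $4v$. We shall keep it only where the weight is spread over many columns. Let $0<\varepsilon\le1$ and

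$$\Omega=\bar{\mathcal B}\cup\{Z:\|\lambda(Z)\|\le\varepsilon\}.$$

We claim that $v$ has Lipschitz constant $1/(4-2\varepsilon)$ on $\Omega$. For two points of $\bar{\mathcal B}$ this is trivial, and if $\|\lambda\|,\|\lambda'\|\le\varepsilon$ it follows from Lemma 2 (iii). If $\|\lambda\|\le\varepsilon$ and $Z'\in\bar{\mathcal B}$, then $v'=0$ and $Z'\lambda'\in C$. In this case Lemma 2 (i) gives

$$\|v\|\,\|Z-Z'\|\ \ge\ v^T(Z-Z')\lambda'\ \ge\ v^TR\lambda'+\|v\|^2(4-\lambda^T\lambda')\ \ge\ (4-\varepsilon)\|v\|^2,$$

which proves the claim.

By Kirszbraun's theorem, $v|_\Omega$ has an extension $\tilde v$ to $\mathcal M$ with constant $1/(4-2\varepsilon)\le1/2$. The map $u=v-\tilde v$ has Lipschitz constant at most $1$ and vanishes on $\Omega$. Outside $\Omega$, formula (2) gives $\|u(Z)\|\le d(Z)\le4\|v(Z)\|/\|\lambda(Z)\|$. Consequently

$$\|u(Z)\|\le\frac4\varepsilon\,\|v(Z)\|\qquad\text{for all }Z.\tag{10}$$

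Put $J(\lambda)=\lambda/\max\{\|\lambda\|,\varepsilon\}^2$. This map is bounded by $1/\varepsilon$. It has Lipschitz constant $1/\varepsilon^2$, since it is continuous and its derivative has at most this norm inside and outside the ball of radius $\varepsilon$. Define

$$r(Z)=Z+v\lambda^T-4\tilde ve^T-4uJ(\lambda)^T,$$

where $\lambda,v,\tilde v,u$ are evaluated at $Z$. Always $u=0$ or $J(\lambda)^T\lambda=1$. Thus

$$r(Z)\lambda=Z\lambda-(4-\|\lambda\|^2)v=\pi(Z\lambda),$$

so $r(Z)\in\bar{\mathcal B}$. On $\bar{\mathcal B}$ we have $v=\tilde v=u=0$ and hence $r(Z)=Z$.

We estimate the terms of $r$ separately. By Lemma 2 (iii) and (iv), $v\lambda^T$ has Lipschitz constant at most $5/2$. The term $4\tilde ve^T$ has constant at most $\sqrt m/(1-\varepsilon/2)\le(1+\varepsilon)\sqrt m$. By (10) and Lemma 2 (iv),

$$\|uJ(\lambda)^T-u'J(\lambda')^T\|\le\frac{\|u-u'\|}{\varepsilon}+\frac{\|u\|\,\|\lambda-\lambda'\|}{\varepsilon^2}\le\Big(\frac1\varepsilon+\frac8{\varepsilon^3}\Big)\|Z-Z'\| .$$

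Altogether $r$ has Lipschitz constant at most $\sqrt m+\varepsilon\sqrt m+40/\varepsilon^3$. The choice $\varepsilon=m^{-1/8}$ completes the proof. □

## 6 The case of two objectives

For $m=2$ the lower bound of Theorem 4 is exact, and bounds on the objective values can be imposed at no further cost. The reason is a curvature property.

**Definition 3** *A complete metric space $(X,\rho)$ is a Hadamard space if for all $Z,W\in X$ there is $M\in X$ such that*

$$\rho(U,M)^2\le\tfrac12\rho(U,Z)^2+\tfrac12\rho(U,W)^2-\tfrac14\rho(Z,W)^2\qquad\text{for all }U\in X.\tag{11}$$

These are the complete CAT(0) spaces. In such a space any two points are joined by exactly one shortest path (cf. [4], [14]).

**Theorem 5**

*(a) Let $m=2$, and let $X$ be $\bar{\mathcal B}$ or a nonempty set $\bar{\mathcal B}(y)$. Then $(X,\rho_X)$ is a Hadamard space, and there is a retraction onto $X$ with Lipschitz constant $\sqrt2$. In particular, $L(\bar{\mathcal B})=\sqrt2$.*

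*(b) For $m\ge3$ the set $\bar{\mathcal B}$ with its inner metric is never a Hadamard space.*

**Remark 3** Two known results enter the proof.

(a) Reshetnyak's gluing theorem [4, Theorem II.11.1]: gluing two Hadamard spaces along isometric nonempty closed convex subsets gives a Hadamard space.

(b) The extension theorem of Lang and Schroeder [13]: a Lipschitz map from a subset of a Euclidean space into a Hadamard space extends to the whole space with the same constant.

*Proof* (a) We first consider finitely many compact convex sets $Q_0,Q_1,\dots$ in $\mathcal M$ such that

$$Q_i\cap Q_{i'}\subseteq Q_j\qquad\text{for }i<j<i'.\tag{12}$$

We claim that each connected component of their union is a Hadamard space in its inner metric. By (12), a component is a union of consecutive sets, each meeting the next. We add these sets one at a time.

Let $Y=Q_i\cup\dots\cup Q_{j-1}$ be the part already treated. By (12), $H=Y\cap Q_j=Q_{j-1}\cap Q_j$ is compact and convex. Both $\rho_Y$ and $\rho_{Q_j}$ agree with the Euclidean distance on $H$. A path in $Y\cup Q_j$ which avoids $H$ stays in one of the two sets. In any other path, the part between the first and the last visit to $H$ can be replaced by a segment in $H$ without increasing the length. So the inner metric of $Y\cup Q_j$ is the metric obtained by gluing along $H$, and Remark 3 (a) proves the claim.

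Now write $X=\bar{\mathcal B}\cap S$, where $S=\mathcal M$ or $S=\{Z:G(Z)\geqq y\}$. The set $S$ is closed and convex. By Theorems 1 and 2,

$$\|Z-W\|\le\rho_X(Z,W)\le\sqrt2\,\|Z-W\|.\tag{13}$$

Since $X$ is closed, $(X,\rho_X)$ is complete. For $k\ge1$ and $j=0,\dots,k^2$ put

$$Q_j=\Big\{Z\in S:\ \|Z\|\le k,\ \ \operatorname{dist}\big(z_1+\tfrac j{k^2}(z_2-z_1),\,C\big)\le\tfrac2k\Big\}.$$

These sets are compact and convex. They satisfy (12) because $t\mapsto\operatorname{dist}(z_1+t(z_2-z_1),C)$ is convex. Let $X_k$ be their union and $\rho_k$ its inner distance.

The set $X_k$ contains every $Z\in X$ with $\|Z\|\le k$, because then $\|z_2-z_1\|\le2k$. So each path in $X$ lies in $X_k$ for large $k$, and

$$\limsup_k\rho_k(Z,W)\le\rho_X(Z,W)\qquad\text{for }Z,W\in X.$$

Conversely, every limit of points $W_k\in X_k$ with $k\to\infty$ belongs to $X$. The Arzelà–Ascoli theorem and the lower semicontinuity of length therefore give, also along subsequences,

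$$\rho_X(Z,W)\le\liminf_k\rho_k(Z,W_k)\qquad\text{if }Z\in X,\ W_k\in X_k,\ W_k\to W.\tag{14}$$

In particular, $\rho_k(Z,W)\to\rho_X(Z,W)$ for $Z,W\in X$.

Fix $Z,W\in X$. For large $k$ they lie in one component of $X_k$, which contains a point $M_k$ satisfying (11) for $\rho_k$. Taking $U=Z$ shows that the $M_k$ are bounded, so a subsequence converges to some $M\in X$. Every $U\in X$ lies in the same component for large $k$. Passing to the limit with the help of (14), we obtain (11) for $\rho_X$. Hence $(X,\rho_X)$ is a Hadamard space.

By (13), the identity $(X,\|\cdot\|)\to(X,\rho_X)$ has Lipschitz constant at most $\sqrt2$. By Remark 3 (b) it extends to $\mathcal M$ with the same constant, and by the first inequality in (13) this extension is the required retraction. Theorem 4 then gives $L(\bar{\mathcal B})=\sqrt2$.

(b) By Theorem 1, (13) holds for $X=\bar{\mathcal B}$ and every $m$. If $\bar{\mathcal B}$ were a Hadamard space, the last argument would give $L(\bar{\mathcal B})\le\sqrt2<\sqrt m$, contrary to Theorem 4. □

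Two questions remain for $m\ge3$. We do not know whether $L(\bar{\mathcal B})=\sqrt m$ always holds, nor whether $L(\bar{\mathcal B}(y))$ can be bounded in terms of $m$ alone.
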